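# Optimal tensor methods for minimizing the gradient norm of convex functions that need not have a minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by duals of linearly constrained problems that are degenerate or infeasible, we consider convex functions with Lipschitz $p$-th derivative that may be unbounded below. Dvurechensky, Ostroukhov, Gasnikov, Uribe and Ivanova showed how to reach $\|\nabla f(x)\|\le\varepsilon$ at a near-optimal rate when $f$ has a minimizer or a finite infimum. We remove both assumptions and prove a sharp oracle inequality. For $p\ge2$ we construct one method that, for every point $u$ and every $\varepsilon>0$ simultaneously, reaches $\|\nabla f(x)\|^2\le\|\nabla f(u)\|^2+\varepsilon^2$ within
$$O\Big(\big(M_p\|u-x_0\|^p/\varepsilon\big)^{2/(3p+1)}+\log\big(2+\|\nabla f(u)\|/\varepsilon\big)\Big)$$
oracle calls. A version with approximate subgradients contains both of their bounds, without logarithmic factors. We prove that both terms are necessary for deterministic methods. For $p=1$ we obtain the same inequality without the logarithmic term.

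## 1. Introduction

High-order (tensor) methods became implementable when Nesterov [2] showed that a suitably regularized Taylor model of a convex function is convex. Building on the acceleration of Monteiro and Svaiter [3], Kovalev and Gasnikov [4] and Carmon et al. [5] reached the optimal complexity for the objective residual. It has the exponent
$$\alpha:=\frac{2}{3p+1}.$$

In this paper we study the gradient norm of a convex function $f:\mathbb R^n\to\mathbb R$ whose $p$-th derivative is $M_p$-Lipschitz. Dvurechensky et al. [1, Theorems 4.1 and 4.2] used the regularization technique of [7] to find a point with $\|\nabla f(x)\|\le\varepsilon$ in
$$\tilde O\big((M_p\Delta_0^p/\varepsilon^{p+1})^{\alpha}\big)\qquad\text{or}\qquad\tilde O\big((M_pR^p/\varepsilon)^{\alpha}\big)$$
oracle calls, given $f(x_0)-f^*\le\Delta_0$ or $\|x_0-x^*\|\le R$, respectively. The exponents match the lower bounds of Grapiglia and Nesterov [6]. Ji and Lan [9] extended the accumulative regularization of [8] to high-order and composite problems, and noted that the logarithm can be removed by using [4, 5]. First-order methods in non-Euclidean norms are treated in [10].

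These results concern functions whose gradient can be made arbitrarily small. In general the infimum of $\|\nabla f\|$ is positive, or is approached only far from $x_0$. Such problems have been studied for first-order methods, going back to Pazy [12]; see [13] for accelerated fixed-point iterations. The closest work is by Sakabe [11]. He proves an $O(1/N)$ bound on $\|\nabla f(x_N)\|^2-\inf\|\nabla f\|^2$ for gradient descent, and an $O(1/N^2)$ bound for certain convex combinations of gradients in the accelerated method. We know of no such bound for tensor methods.

We compare the output of a method with an arbitrary *reference pair* $(u,v)\in\mathbb R^n\times\mathbb R^n$ whose Fenchel gap
$$\delta(u,v):=\sup_y\{f(u)+\langle v,y-u\rangle-f(y)\}\ge0$$
is finite. Note that $\delta(u,\nabla f(u))=0$ and $\delta(x_0,0)=f(x_0)-\inf f$. For $\varepsilon>0$ put
$$R=\|u-x_0\|+\frac{2\delta(u,v)}{\varepsilon},\qquad G=\|v\|,\qquad \mathcal T=\Big(\frac{M_pR^p}{\varepsilon}\Big)^{\alpha}+\log_2\Big(2+\frac G\varepsilon\Big).\tag{1}$$
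Our main result, Theorem 4.3, is that $O(\mathcal T)$ oracle calls suffice to find a point with
$$\|\nabla f(x)\|^2\le G^2+\varepsilon^2.\tag{2}$$
The method is given only $p$, $M_p$ and $x_0$, so a single run satisfies this bound for all $u,v,\varepsilon$. Theorem 5.2 gives a matching lower bound. The coefficient of $G^2$ in (2) is exactly one, which is what yields convergence to the infimum of the gradient norm.

**Table 1.** Oracle complexity of reaching (2), for $p\ge2$ and small $\varepsilon$.

| Property | Upper bound in [1] | Optimal bound (this paper) |
|---|---|---|
| $\lVert x_0-x^*\rVert\le R$, $G=0$ | $\tilde O\big((M_pR^p/\varepsilon)^\alpha\big)$ | $(M_pR^p/\varepsilon)^\alpha$ |
| $f(x_0)-f^*\le\Delta_0$, $G=0$ | $\tilde O\big((M_p\Delta_0^p/\varepsilon^{p+1})^\alpha\big)$ | $(M_p\Delta_0^p/\varepsilon^{p+1})^\alpha$ |
| $\lVert u-x_0\rVert\le R$, $\lVert\nabla f(u)\rVert\le G$ | not covered | $(M_pR^p/\varepsilon)^\alpha+\log(2+G/\varepsilon)$ |
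| $\delta(x_0,v)\le\Delta_0$, $\lVert v\rVert\le G$ | not covered | $(M_p\Delta_0^p/\varepsilon^{p+1})^\alpha+\log(2+G/\varepsilon)$ |

The exponents in the first two rows are known and cannot be improved. The contribution is the extension to all reference pairs, with matching lower bounds.

A fixed regularization does not give this result. The minimizer of $f(y)+\frac{\varepsilon}{2R}\|y-x_0\|^2$ does satisfy (2), by Lemma 3.4, but its distance from $x_0$ can be of order $RG/\varepsilon$. For fixed $G>0$, the usual bound for solving the regularized problem is then of order $\varepsilon^{-2p/(3p+1)}$. Instead, we follow the regularization path by extrapolation. When extrapolation fails, we search a segment for a point that beats the reference pair.

Section 2 gives a motivating example, and Section 3 collects auxiliary results. Section 4 presents the method and its complexity. Section 5 proves the lower bounds, and Section 6 concludes.

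**Notation.** Norms of vectors are Euclidean, and norms of tensors are the induced operator norms. Throughout, $f$ is convex and
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le M_p\|x-y\|\quad\text{for all }x,y,$$
with $M_p>0$. An oracle call at $x$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. We write $\bar x_N$ for a point of smallest gradient norm among the first $N$ queries. We put
$$H=\frac{(p+1)M_p}{p!},\qquad\theta=\frac1{32},\qquad J_\lambda(z)=\arg\min_y\Big\{\lambda f(y)+\tfrac12\|y-z\|^2\Big\}.$$
Outside Section 2, constants in $O(\cdot)$ depend only on $p$. Except in Section 4.4, $p\ge2$. In the algorithms and proofs we translate so that $x_0=0$.

## 2. A motivating example: linear constraints that may be infeasible

Let $\Sigma$ be the standard simplex, let $A$ have columns $a_i$, and let $\gamma>0$. Consider
$$\min_{x\in\Sigma}\Big\{\langle c,x\rangle+\gamma\sum_ix_i\ln x_i:\ Ax=b\Big\},$$
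which includes the entropy-regularized optimal transport problem of [1]. Its dual objective is
$$\varphi(y)=\langle y,b\rangle+\gamma\ln\sum_i\exp\big(-(c_i+\langle a_i,y\rangle)/\gamma\big).$$
It has Lipschitz derivatives of every order. Its gradient is $b-Ax(y)$, where $x(y)\in\Sigma$ is proportional to the vector of exponentials. The point $x(y)$ solves the primal problem with right-hand side $Ax(y)$.

Let $\bar b$ be the projection of $b$ onto $P=\operatorname{conv}\{a_i\}$. If $b$ lies on the relative boundary of $P$, for instance when a marginal has an empty bin, then $\varphi$ has no minimizer. Only the bound $\tilde O(\varepsilon^{-2(p+1)/(3p+1)})$ of [1] applies. If $b\notin P$, then $\varphi$ is unbounded below and neither bound applies. Theorem 4.3 covers all cases.

**Proposition 2.1.** *For every $b$ and $\varepsilon\in(0,1/2)$, Algorithm 2 applied to $\varphi$ finds $y$ with $\|Ax(y)-\bar b\|\le\sqrt2\,\varepsilon$ in $O(\varepsilon^{-\alpha}\log^{p\alpha}(1/\varepsilon))$ oracle calls. The constant depends on the problem data.*

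*Proof.* Let $I$ index the columns in the face of $P$ whose relative interior contains $\bar b$. The primal problem restricted to $I$, with right-hand side $\bar b$, has a positive feasible point. Its solution $\bar x$ is therefore proportional on $I$ to $\exp(-(c_i+\langle a_i,u_0\rangle)/\gamma)$ for some multiplier $u_0$.

Choose $h$ such that $\langle a_i-\bar b,h\rangle$ is zero on $I$ and positive elsewhere. Then $x(u_0+th)\to\bar x$ exponentially fast as $t\to\infty$. Hence some $u$ with $\|u\|=O(\log(1/\varepsilon))$ satisfies $\|\nabla\varphi(u)\|^2\le\|b-\bar b\|^2+\varepsilon^2$. Apply Theorem 4.3 to $(u,\nabla\varphi(u))$ and use the projection inequality
$$\|Ax(y)-\bar b\|^2\le\|\nabla\varphi(y)\|^2-\|b-\bar b\|^2.\qquad\square$$

## 3. Preliminaries

We use the optimal method for the objective residual as a black box.

**Theorem 3.1** ([4, Theorem 5]; see also [5]). *There is a deterministic method with the following property. Given $M,\rho,\eta>0$ and a starting point $c$, it makes $O(1+(M\rho^{p+1}/\eta)^\alpha)$ oracle calls. If $F$ is convex, has $M$-Lipschitz $p$-th derivative and has a minimizer within distance $\rho$ of $c$, then its output satisfies $F(x)-\min F\le\eta$.*

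We impose the bound on the number of calls as a hard limit, so that it also holds when $\rho$ is too small.

For a convex $F$ with $M$-Lipschitz $p$-th derivative, let $\Phi_x$ be its Taylor polynomial of degree $p$ at $x$. The tensor step $T^F(x)$ is a minimizer of $\Phi_x(y)+\frac{pM}{(p+1)!}\|y-x\|^{p+1}$. The following estimates are standard; see [2].

**Lemma 3.2.** *Let $h=T^F(x)-x$, $g=\nabla F(x+h)$ and $H_F=(p+1)M/p!$. Then*
$$\tfrac13H_F\|h\|^p\le\|g\|\le H_F\|h\|^p,\qquad-\langle g,h\rangle\ge\tfrac12\|g\|\|h\|.$$
*If $y^*$ minimizes $F$, then $\|g\|\le H_F(2\|x-y^*\|)^p$.*

*Proof.* Put $a=\frac{pM}{p!}\|h\|^{p-1}h$, so that $\nabla\Phi_x(x+h)=-a$. Taylor's formula gives $\|g+a\|\le\|a\|/p$, and the bounds on $\|g\|$ follow. Squaring gives $-2\langle g,a\rangle\ge\|g\|^2+\frac34\|a\|^2\ge\|g\|\|a\|$.

Finally, $\langle g,x+h-y^*\rangle\ge0$ gives $\frac12\|g\|\|h\|\le\|g\|\|x-y^*\|$. So either $g=0$ or $\|h\|\le2\|x-y^*\|$. $\square$

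Next we compute proximal points with a relative error test, in the spirit of [3]. The cost depends on the distance from the starting point, which need not be the proximal center.

**Lemma 3.3.** *There is a procedure $\operatorname{Prox}(z,\lambda,c,\sigma)$ that either fails or returns a queried point $y$ with*
$$\|y+\lambda\nabla f(y)-z\|\le\theta\|y-c\|.\tag{3}$$
*Let $s=\|J_\lambda(z)-c\|$. The procedure does not fail if $s\le\sigma$. It makes at least one and at most $O(1+(H\lambda\min\{s,\sigma\}^{p-1})^\alpha)$ oracle calls. A returned point satisfies*
$$(1-\theta)\|y-c\|\le s\le(1+\theta)\|y-c\|.\tag{4}$$

*Proof.* The function $F(y)=\lambda f(y)+\frac12\|y-z\|^2$ is $1$-strongly convex and has $\lambda M_p$-Lipschitz $p$-th derivative. Its minimizer $y^*=J_\lambda(z)$ satisfies $\|y-y^*\|\le\|\nabla F(y)\|$ for all $y$. So (3) implies (4).

Define $r$ by $2^pH\lambda r^{p-1}=\theta/2$. For $i=0,1,\dots$ do the following.

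1. Set $x=c$. For $j=i,\dots,1$, replace $x$ by the output of Theorem 3.1 for $F$, started at $x$, with $\rho=2^jr$ and $\eta=\rho^2/8$.
2. Query $y=T^F(x)$. Return $y$ if (3) holds. Otherwise, fail if $2^ir\ge\sigma$.

Let $i$ be the least index with $s\le2^ir$. In pass $i$, strong convexity shows that each run halves the bound on $\|x-y^*\|$. Thus Step 1 ends with $\|x-y^*\|\le\min\{r,s\}$, since $s>r$ when $i\ge1$. Lemma 3.2 gives $\|\nabla F(y)\|\le\theta s/2$. Hence $\|y-c\|\ge s/2$, and (3) holds.

The procedure therefore stops no later than the first pass with $2^ir\ge\min\{s,\sigma\}$, and it does not fail if $s\le\sigma$. Run $j$ costs $O(2^{j(p-1)\alpha})$ calls. Summing over runs and passes gives the stated bound. $\square$

For the analysis, fix a reference pair and $\varepsilon>0$. Write $\delta=\delta(u,v)$, and let $R,G,\mathcal T$ be as in (1). We call a point *bad* if it violates (2). Adding the definition of $\delta$ to the convexity inequality at $y$ gives
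$$\langle\nabla f(y)-v,y-u\rangle\ge-\delta\quad\text{for all }y.\tag{5}$$

**Lemma 3.4.** *Let $y$ be bad, $g=\nabla f(y)$, $\lambda>0$ and $\bar R=R+\|y+\lambda g\|$. Then*
$$\lambda^2\varepsilon^2<\lambda^2(\|g\|^2-G^2)\le\bar R^2,\qquad\lambda\|g-v\|\le2\bar R.$$

*Proof.* Put $z=y+\lambda g$, $a=\|z-u\|$ and $b=\delta/\varepsilon$, so that $a+2b\le\bar R$. Expanding the squares and using (5),
$$\lambda^2(\|g\|^2-G^2)+\|z-u-\lambda(g-v)\|^2=a^2-2\lambda\langle g-v,y-u\rangle\le a^2+2b\lambda\varepsilon.$$
The first term on the left exceeds $(\lambda\varepsilon)^2$, so $\lambda\varepsilon\le a+2b$. The right-hand side is then at most $(a+2b)^2\le\bar R^2$. Each of the two terms on the left is thus at most $\bar R^2$, and both claims follow. $\square$

## 4. An optimal tensor method for gradient norm minimization

The method has two parts. Section 4.1 shows that following the regularization path is cheap while its points are bad. Section 4.2 shows how to find a point that is not bad when a step along the path is too expensive. Section 4.3 combines them.

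### 4.1. Following the regularization path

Let $y_0=T^f(0)$, and write $g_k=\nabla f(y_k)$. If $g_0=0$, we stop. Otherwise $y_0\neq0$, and we set
$$\lambda_0=\frac1{H\|y_0\|^{p-1}},\qquad\lambda_k=2^k\lambda_0.$$
Stage $k$ starts from an extrapolated point and computes
$$y_{k+1}=\operatorname{Prox}(0,\lambda_{k+1},c_k,\sigma_k),\qquad c_k=-\lambda_{k+1}g_k,\tag{6}$$
for some $\sigma_k>0$. Put $e_k=\|y_k+\lambda_kg_k\|$ and $R_k=R+e_k$.

**Lemma 4.1.** *Suppose that stages $0,\dots,k-1$ do not fail and that $y_0,\dots,y_k$ are bad. Then these stages make $O(\mathcal T)$ oracle calls in total, and*
$$H\lambda_kR_k^{p-1}=O(1+M_pR^p/\varepsilon).$$

*Proof.* We first bound $y_0$. By Lemma 3.2, (5) and $\|g_0\|>\varepsilon$,
$$\tfrac12\|g_0\|\|y_0\|\le-\langle g_0,y_0\rangle\le\|g_0\|\|u\|+G(\|y_0\|+\|u\|)+\delta\le\|g_0\|R+G(\|y_0\|+R).$$
If $\|y_0\|\ge4R$, this gives $\|g_0\|\le5G$. By Lemma 3.2, in all cases
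$$H\|y_0\|^p\le15G+H(4R)^p,\qquad e_0\le2\|y_0\|.\tag{7}$$

For $i<k$ let $d_i=\|y_{i+1}-c_i\|$. Then $e_{i+1}\le\theta d_i$ by (3). Applying Lemma 3.4 at $y_i$ and at $y_{i+1}$,
$$d_i\le e_{i+1}+\lambda_{i+1}\|g_{i+1}-g_i\|\le e_{i+1}+2R_{i+1}+4R_i\le3\theta d_i+6R_i.$$
Consequently
$$d_i\le7R_i,\qquad e_{i+1}\le(R+e_i)/4.\tag{8}$$
Thus $e_i\le R/3+4^{-i}e_0$, and $R_i\le4\max\{R,4^{-i}\|y_0\|\}$ for $i\le k$. Since $p\ge2$, we have $H\lambda_i(4^{-i}\|y_0\|)^{p-1}=2^i4^{-i(p-1)}\le1$. Therefore
$$H\lambda_iR_i^{p-1}=O(1+H\lambda_iR^{p-1}).\tag{9}$$

If $R\le4^{-k}\|y_0\|$, then $H\lambda_kR^{p-1}\le1$. Otherwise Lemma 3.4 gives $\lambda_k\varepsilon\le R_k\le4R$. In both cases
$$H\lambda_kR^{p-1}\le1+4HR^p/\varepsilon.\tag{10}$$
Together with (9), this proves the second claim.

Next, $\lambda_k\varepsilon\le R_k$ and (7) give
$$2^k\le4H\max\{R,\|y_0\|\}^p/\varepsilon=O\big((G+M_pR^p)/\varepsilon\big),$$
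so $k=O(\mathcal T)$. By Lemma 3.3, (4), (8) and (9), stage $i$ costs $O(1+(H\lambda_iR^{p-1})^\alpha)$ calls. As $\lambda_i$ grows geometrically, (10) bounds the sum by $O(\mathcal T)$. $\square$

### 4.2. Search along a segment

Lemma 4.1 says nothing about a stage that has not finished. The target $J_{\lambda_{k+1}}(0)$ of that stage may be very far from $c_k$, because the path may turn sharply. We therefore look for the place where it starts to turn.

Fix a point $x$ with gradient $g$, numbers $\lambda,\rho>0$, and an integer $\ell\ge0$ such that $H\lambda\rho^{p-1}=2^\ell$. Define
$$c(t)=x-tg,\qquad E_\mu(c)=c-J_\mu(c+\mu g).$$
The map $E_\mu$ is the identity minus the proximal map of $\mu(f-\langle g,\cdot\rangle)$. It vanishes at $x$ and is firmly nonexpansive [14]:
$$\|E_\mu(c)-E_\mu(c')\|^2\le\langle E_\mu(c)-E_\mu(c'),c-c'\rangle.\tag{11}$$
Moreover,
$$\|E_\mu(c)\|\le\|E_{2\mu}(c)\|\le2\|E_\mu(c)\|.\tag{12}$$
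Indeed, $E=E_\mu(c)$ satisfies $E=\mu(\nabla f(c-E)-g)$, and $E'=E_{2\mu}(c)$ satisfies the same equation with $2\mu$. Monotonicity of $\nabla f$ gives $\langle2E-E',E'-E\rangle\ge0$. By the Cauchy–Schwarz inequality, $(2\|E\|-\|E'\|)(\|E'\|-\|E\|)\ge0$.

The procedure $\operatorname{Test}(t,\mu)$ runs $\operatorname{Prox}(c(t)+\mu g,\mu,c(t),9\rho)$. If a point $y$ is returned, let $d=\|y-c(t)\|$. The table defines the outcome of the test and records what Lemma 3.3 then says about $s=\|E_\mu(c(t))\|$.

| Outcome | Definition | Consequence |
|---|---|---|
| short | $d<\rho$ | $s\le(1+\theta)\rho$ |
| medium | $\rho\le d\le4\rho$ | $(1-\theta)\rho\le s\le4(1+\theta)\rho$ |
| long | $d>4\rho$, or failure | $s\ge4(1-\theta)\rho$ |

> **Algorithm 1.** $\operatorname{Search}(x,\lambda,\rho,\ell)$
>
> Set $t=\lambda$, $m_\ell=\lceil2^{\alpha\ell}\rceil$, and $m_j=j+4$ for $j<\ell$.
>
> For the levels $j=\ell,\ell-1,\dots,0$:
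>
> 1. Set $\mu=2^{-j}\lambda$ and run $\operatorname{Test}(t,\mu)$. If it is not long, go to the next level.
> 2. Set $a=0$, $b=t$. At most $m_j$ times, run $\operatorname{Test}(t',\mu)$ at $t'=(a+b)/2$. If it is short, set $a=t'$. If it is long, set $b=t'$. If it is medium, set $t=t'$ and go to the next level.
> 3. If none of these $m_j$ tests was medium, quit.

**Lemma 4.2.** *Algorithm 1 always makes $O(2^{\alpha\ell})$ oracle calls. Suppose that $x$ is bad, put $\bar R=R+\|x+\lambda g\|$, and assume*
$$\rho\ge3\bar R,\qquad2^{\alpha\ell}\ge\log_2(1+G/\varepsilon),\qquad\|J_{2\lambda}(0)+2\lambda g\|>4\rho.$$
*Then Algorithm 1 queries a point that is not bad.*

*Proof.* A test at level $j$ costs $O(2^{\alpha(\ell-j)})$ calls. The total is
$$O\Big(m_\ell+\sum_{j<\ell}(j+5)2^{\alpha(\ell-j)}\Big)=O(2^{\alpha\ell}).$$

Suppose now that all queried points are bad. When $\operatorname{Test}(t,\mu)$ returns $y$, put $w=\nabla f(y)-g$ and $\xi=y-c(t)+\mu w$. By (3) and the definition of $E_\mu$,
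$$\|\xi\|\le\theta d,\qquad(1-\theta)d\le\mu\|w\|\le(1+\theta)d,\qquad E_\mu(c(t)+\xi)=\mu w.\tag{13}$$
Since $y$ is bad, Lemma 3.4 at $x$ gives $\|g+w\|^2>G^2\ge\|g\|^2-\bar R^2/\lambda^2$. Hence
$$-2\langle w,g\rangle\le\|w\|^2+\bar R^2/\lambda^2.\tag{14}$$
Because $E_\mu(c(0))=0$, throughout every bisection we have
$$\|E_\mu(c(b))\|-\|E_\mu(c(a))\|\ge(3-5\theta)\rho\ge\tfrac52\rho.\tag{15}$$

*Step 1: the algorithm does not quit at level $\ell$.* Lemma 3.4 gives $\lambda\|g\|\le\lambda G+\bar R\le(1+G/\varepsilon)\bar R$. After $m_\ell$ tests without a medium outcome, we would have
$$\|c(b)-c(a)\|\le2^{-m_\ell}\lambda\|g\|\le\bar R<\rho.$$
This contradicts (15), since $E_\mu$ is nonexpansive.

*Step 2: it does not quit at a level $j<\ell$.* The previous level ended with a short or medium test at the current $t$. By (12), $\|E_\mu(c(t))\|\le8(1+\theta)\rho<9\rho$. So the opening test of level $j$ returns a point, and $d\le8\rho(1+\theta)/(1-\theta)$. For this point, (13) and (14) give
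$$\|\xi\|\le\rho/2,\qquad\mu\|w\|\le9\rho,\qquad-\langle E_\mu(c(t)+\xi),g\rangle\le41\rho^2/\mu.$$
The last bound uses $\mu\le\lambda$ and $\bar R\le\rho$.

By (11), the function $\tau\mapsto-\langle E_\mu(c-\tau g),g\rangle$ is nondecreasing for every $c$. Since $0\le a<b\le t$, it follows that
$$-\langle E_\mu(c(b)+\xi),g\rangle\le41\rho^2/\mu,\qquad-\langle E_\mu(c(a)),g\rangle\ge0.$$
Let $D=E_\mu(c(b)+\xi)-E_\mu(c(a))$. By (15) and nonexpansiveness, $\|D\|\ge2\rho$. By (11),
$$\|D\|^2\le\langle D,\xi\rangle-(b-a)\langle D,g\rangle\le\tfrac12\rho\|D\|+41(b-a)\rho^2/\mu.$$
Thus $b-a\ge3\mu/41>\mu/16$ throughout the bisection. But $j+4$ tests without a medium outcome would give $b-a\le2^{-j-4}\lambda=\mu/16$.

*Step 3: the last test gives a contradiction.* By Steps 1 and 2, the algorithm ends with a short or medium $\operatorname{Test}(t,\lambda)$. We claim that $\|E_\lambda(c(t))\|\ge(1-\theta)\rho$.

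If $t$ was ever changed, its final value came from a medium test, and the claim follows from (12). Otherwise $t=\lambda$. In that case $c(\lambda)$ is within $\bar R$ of $-2\lambda g$, and $\|E_{2\lambda}(-2\lambda g)\|>4\rho$ by assumption. So (12) and nonexpansiveness give $\|E_\lambda(c(\lambda))\|\ge2\rho-\bar R\ge\rho$.

For the point $y$ returned by the last test, (4) and (13) now give $\lambda\|w\|\ge\rho/2$ and $\|\xi\|\le\lambda\|w\|/4$. Monotonicity of $\nabla f$ yields
$$0\le\langle w,y-x\rangle=\langle w,-tg-\lambda w+\xi\rangle\le-t\langle w,g\rangle-\tfrac34\lambda\|w\|^2.$$
As $0<t\le\lambda$, we obtain $-\langle w,g\rangle\ge\frac34\|w\|^2$. Inserting this in (14) gives $\lambda\|w\|\le\sqrt2\,\bar R$. Hence $\rho\le2\sqrt2\,\bar R$, contrary to $\rho\ge3\bar R$. $\square$

### 4.3. The method and its complexity

> **Algorithm 2.** Optimal method with respect to every reference pair
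>
> **Input:** $p\ge2$, $M_p$, $x_0=0$.
>
> Compute $y_0$, $g_0$ and $\lambda_0$ as in Section 4.1, and stop if $g_0=0$.
>
> For the rounds $\ell=0,1,2,\dots$, set $k=0$. While this round has made fewer than $2^{\alpha\ell}$ oracle calls:
>
> 1. Set $\rho=(2^\ell/(H\lambda_k))^{1/(p-1)}$ and run stage (6) with $\sigma_k=4\rho$.
> 2. If the stage returns $y_{k+1}$, increase $k$ by one.
> 3. Otherwise run $\operatorname{Search}(y_k,\lambda_k,\rho,\ell)$ and end the round.
>
> **Output** after any number $N$ of calls: $\bar x_N$.

**Theorem 4.3.** *Let $p\ge2$, and let $f$ be convex with $M_p$-Lipschitz $p$-th derivative. There is a constant $C_p$, depending only on $p$, with the following property. For every pair $(u,v)$ with $\delta(u,v)<\infty$ and every $\varepsilon>0$, Algorithm 2 satisfies*
$$\|\nabla f(\bar x_N)\|^2\le\|v\|^2+\varepsilon^2$$
*whenever*
$$N\ge C_p\left[\Big(\frac{M_p\|u-x_0\|^p}{\varepsilon}\Big)^{\frac2{3p+1}}+\Big(\frac{M_p\,\delta(u,v)^p}{\varepsilon^{p+1}}\Big)^{\frac2{3p+1}}+\log_2\Big(2+\frac{\|v\|}\varepsilon\Big)\right].$$

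*Proof.* The bracket is within a constant factor of $\mathcal T$, and $\mathcal T\ge1$. We may assume that $y_0$ is bad. By Lemmas 3.3 and 4.2, each stage and the search in round $\ell$ cost $O(2^{\alpha\ell})$ calls. So the whole round costs $O(2^{\alpha\ell})$ calls.

Suppose that all points queried in round $\ell$ are bad. We show that $2^{\alpha\ell}=O(\mathcal T)$.

If the round ends because its budget is used up, then its completed stages have made at least $2^{\alpha\ell}$ calls. Lemma 4.1 gives the claim.

Otherwise some stage $k$ fails, so $\|J_{2\lambda_k}(0)+2\lambda_kg_k\|>4\rho$ by Lemma 3.3. The search finds only bad points, so one of the other two hypotheses of Lemma 4.2 is false. Either $2^{\alpha\ell}<\log_2(1+G/\varepsilon)\le\mathcal T$, or $\rho<3R_k$. In the second case Lemma 4.1 gives
$$2^\ell=H\lambda_k\rho^{p-1}=O(1+M_pR^p/\varepsilon),$$
and the claim follows again.

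Therefore the first round in which $2^{\alpha\ell}$ exceeds a suitable multiple of $\mathcal T$ queries a point satisfying (2). The costs of the rounds are bounded by a geometric sequence, so that round ends after $O(\mathcal T)$ calls in total. $\square$

The pairs $(x^*,0)$ and $(x_0,0)$ give the two theorems of [1] with no logarithmic factor. The same run achieves both, without knowing $R$, $\Delta_0$ or $\varepsilon$.

**Remark 1.** Let $v^*$ be the element of least norm in the closure of the convex set $\{v:\delta(x_0,v)<\infty\}$, which contains all gradients. The projection inequality gives
$$\|\nabla f(x)-v^*\|^2\le\|\nabla f(x)\|^2-\|v^*\|^2.$$
Theorem 4.3 therefore implies $\nabla f(\bar x_N)\to v^*$ for every $f$ in our class. If $v^*=\nabla f(u)$ for some $u$, then $\|\nabla f(\bar x_N)-v^*\|=O(M_p\|u-x_0\|^pN^{-(3p+1)/2})$ up to a term exponentially small in $N$. This is the optimal rate for problems that have a minimizer.

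**Remark 2.** Let $G=\|\nabla f(u)\|$ and take $\varepsilon^2=\eta(2G+\eta)$. Then $\|\nabla f(\bar x_N)\|\le G+\eta$ after
$$O\bigg(\Big(\frac{M_p\|u-x_0\|^p}{\sqrt{\eta(G+\eta)}}\Big)^{\frac2{3p+1}}+\log\Big(2+\frac G\eta\Big)\bigg)$$
calls. For fixed $G>0$, the exponent of $1/\eta$ is $1/(3p+1)$, half of its value at $G=0$.

### 4.4. The first-order case

For $p=1$ no search is needed. We use the following known result, obtained by running the fast gradient method and then OGM-G [15, 16]. If $F$ is convex with $L$-Lipschitz gradient and minimizer $y^*$, then $N$ gradient calls starting from $c$ give $\|\nabla F(y)\|=O(L\|c-y^*\|/N^2)$. The distance $\|c-y^*\|$ need not be known.

Apply this to $F$ from the proof of Lemma 3.3. In $O(\sqrt{1+\lambda M_1})$ calls we get $\|\nabla F(y)\|\le\theta s/2$, and hence (3). This version of $\operatorname{Prox}$ never fails, so we omit $\sigma$.

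**Theorem 4.4.** *Let $p=1$, $\lambda_0=1/M_1$ and $y_0=\operatorname{Prox}(0,\lambda_0,-\lambda_0\nabla f(0))$, and run the stages (6) indefinitely. For every reference pair and every $\varepsilon>0$, a point satisfying (2) is found within $O(1+\sqrt{M_1R/\varepsilon})$ calls. Consequently, for all $N$ larger than an absolute constant,*
$$\|\nabla f(\bar x_N)\|^2\le\|v\|^2+O\Big(\frac{M_1^2\|u-x_0\|^2}{N^4}+\frac{M_1\delta(u,v)}{N^2}\Big).$$

*Proof.* Suppose that $y_0,\dots,y_k$ are bad. The function $f-\langle v,\cdot\rangle$ has residual $\delta$ at $u$, so $\|\nabla f(u)-v\|^2\le2M_1\delta$. Lemma 3.4 gives $\lambda_0\varepsilon\le R_0$, and therefore
$$\lambda_0\|\nabla f(0)-v\|\le\|u\|+\sqrt{2\lambda_0\delta}\le R+\sqrt{RR_0}\le2R_0.$$
By (3) and Lemma 3.4,
$$e_0\le\theta\big(e_0+\lambda_0\|g_0-\nabla f(0)\|\big)\le5\theta(R+e_0),$$
so $e_0\le R$. The derivation of (8) does not depend on $p$, so $e_k\le R$ as well. Lemma 3.4 then gives $2^k\le2M_1R/\varepsilon$. Computing $y_i$ costs $O(2^{i/2})$ calls, and summing up to the first index that violates this bound proves the theorem. $\square$

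Thus the $N^{-2}$ rate of [11] is attained by an actual gradient, and it improves to $N^{-4}$ in terms of the distance to a reference point.

## 5. Lower complexity bounds

We now show that neither term of $\mathcal T$ can be removed for $p\ge2$. The output of a method is counted as a query. We use repeated smoothing, as in [17], with a product kernel that gives dimension-free bounds, as in [18].

**Lemma 5.1.** *In every dimension there is a symmetric random vector $\zeta$ with coordinates in $[-1,1]$ that has the following property. If $q$ is convex and $L$-Lipschitz, then $Sq(y):=\mathbb E\,q(y+\zeta)$ is convex and has $(\pi p)^pL$-Lipschitz $p$-th derivative.*

*Proof.* Let $\phi(t)=p\cos^2(\pi pt/2)$ for $|t|\le1/p$, and $\phi(t)=0$ otherwise. Put $K(y)=\prod_i\phi(y_i)$, and let $\zeta$ be the sum of $p$ independent vectors with density $K$.

Under $K$, the variables $\phi'(y_i)/\phi(y_i)$ are independent and centered, with variance $\pi^2p^2$. Hence $\int|\partial_hK|\le\pi p\|h\|$. The claim follows from
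$$\nabla^pSq[h_1,\dots,h_p]=q*\partial_{h_1}K*\dots*\partial_{h_p}K.\qquad\square$$

**Theorem 5.2.** *For each $p\ge2$ there are constants $c_p,C_p'>0$ with the following property. Let $M_p,R,\varepsilon>0$ and $G\ge0$ satisfy $M_pR^p/\varepsilon\ge C_p'$, and let*
$$1\le N\le c_p\big[(M_pR^p/\varepsilon)^\alpha+\log_2(2+G/\varepsilon)\big].$$
*For every deterministic method on $\mathbb R^{2N+1}$, there are a convex $f$ with $M_p$-Lipschitz $p$-th derivative and a point $u$, with $v=\nabla f(u)$, such that*
$$\|u-x_0\|\le R,\qquad2\delta(x_0,v)/\varepsilon\le R,\qquad\|v\|\le G,$$
*and each of the first $N$ queries satisfies $\|\nabla f\|^2>G^2+\varepsilon^2$.*

*Proof.* Put $\kappa=M_pR^p/\varepsilon$. By the scaling $f\mapsto\varepsilon\beta f(\cdot/\beta)$, it suffices to take $\varepsilon=1$ and construct an instance with parameters $M',R'$ such that $M'(R')^p\le\kappa$. We have $N\le2c_p\kappa^\alpha$ or $N\le2c_p\log_2(2+G)$, and we treat these cases in turn. Let $x^1,\dots,x^N$ be the queries, and fix a unit vector $\mathbf e$.

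*The power term.* We use the classical resisting oracle [19] and add a linear term. On $\mathbb R^N$ let
$$q(y)=\max\Big\{0,\ \max_{i\le N}\big(y_i+3(N+1-i)\big)\Big\}.$$
Suppose that $y_i=0$ for all $i\ge k$. At sup-distance less than $3/2$ from $y$, piece $k$ is positive and exceeds all later pieces. So near $y$, the function $Sq$ depends only on the first $k$ coordinates. Also, $\nabla Sq(y)$ is a probability vector, whose norm is at least $N^{-1/2}$.

Set
$$f(x)=-G\langle\mathbf e,x\rangle+2\sqrt N\,Sq(U^\top x).$$
The $k$-th column of $U$ is chosen after the $k$-th query. It is a unit vector orthogonal to $\mathbf e$, to $x^1,\dots,x^k$, and to the earlier columns. The answer at $x^k$ does not depend on later columns, and $\|\nabla f(x^k)\|^2\ge G^2+4$.

The nonnegative function $Sq$ vanishes at $y^*=-4N(1,\dots,1)$, and $Sq(0)\le4N$. For $u=Uy^*$ we get $v=-G\mathbf e$, $\|u\|=4N^{3/2}$ and $\delta(0,v)\le8N^{3/2}$. We may take $R'=16N^{3/2}$ and $M'=2\sqrt N(\pi p)^p$. Then $M'(R')^p=O(N^{1/\alpha})$, which is at most $\kappa$ if $c_p$ is small enough.

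*The logarithmic term.* If $c_p\le1/16$, then in this case $G\ge128^N$. Put $\Gamma=\sqrt{G^2+2}$. Write $t=\langle\mathbf e,x\rangle$ and $s=\langle\mathbf e',x\rangle$, where the unit vector $\mathbf e'$ is chosen at the end, orthogonal to $\mathbf e$ and to all queries. Set
$$f(x)=-\Gamma t+V(t)+Sq(t,s),\qquad q(t,s)=\max\Big\{0,\ \frac{2t}\Gamma-2,\ \frac{2t}\Gamma+s-4\Big\}.$$
Here $V(t)=\int(t-\tau)_+\,\omega(\tau)\,d\tau$, where the smooth function $\omega\ge0$ is supported in $I_0=[1,\Gamma-1]$ and is defined below.

For $|s|<1$, the third piece of $q$ does not affect $Sq$. So near every query, $Sq$ is a nondecreasing function of $t$ alone, and it vanishes for $t\le\Gamma-1$.

Near $u=6\mathbf e'$, we have $V=0$, and $Sq$ equals the third piece. Hence
$$v=(-\Gamma+2/\Gamma)\mathbf e+\mathbf e',\qquad\|v\|^2=\Gamma^2-3+4/\Gamma^2\le G^2.$$
Moreover, $f(0)=0$ and $f(u)=2$, so $\delta(0,v)=\langle v,u\rangle-2=4$. We may take $R'=8$.

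It remains to define $\omega$. Let $t_k$ be the $t$-coordinate of $x^k$. After the $k$-th query, divide $I_{k-1}$ into eight equal closed intervals. Let $I_k$ be the first or the third of them, chosen so that $t_k\notin I_k$. Let $I_k'$ be the mirror image of $I_k$ about the midpoint of $I_{k-1}$.

Fix a smooth symmetric probability density supported in $[0,1]$, and let $\psi_I$ be its rescaling to an interval $I$. With $m_k=2^{N+1-k}\Gamma$, put
$$\omega=m_N\psi_{I_N}+\sum_{k=1}^Nm_k\psi_{I_k'}.$$
By backward induction, the part of $\omega$ in $I_k$ has mass $m_k$, and its barycenter is the midpoint of $I_k$. Outside $I_k$, the function $V$ is therefore determined by $I_1,\dots,I_k$. So the answers do not depend on later choices.

The rest of the support of $\omega$ lies to the right of $I_k$. If $t_k$ is to the left of $I_k$, then $\partial_tf(x^k)=-\Gamma$. If it is to the right, then $V'(t_k)\ge m_k\ge2\Gamma$, so $\partial_tf(x^k)\ge\Gamma$. In both cases $\|\nabla f(x^k)\|^2\ge G^2+2$.

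Finally, the bumps have disjoint supports, masses at most $2^N\Gamma$, and lengths at least $8^{-N}\Gamma/2$. Since $\Gamma\ge128^N$ and $2\cdot8^p\le128^{p-1}$,
$$|V^{(p+1)}|=|\omega^{(p-1)}|=O\big((2\cdot8^p)^N\Gamma^{1-p}\big)=O(1).$$
The function $q$ is $2$-Lipschitz, so Lemma 5.1 gives $M'=O(1)$. Thus $M'(R')^p\le\kappa$ if $C_p'$ is large enough. $\square$

Both $(u,\nabla f(u))$ and $(x_0,v)$ are admissible reference pairs in Theorem 5.2. Every row of Table 1 is therefore tight, even for methods that know $R$, $G$ and $\varepsilon$. Comparison with Theorem 4.4 shows that the logarithmic term is specific to $p\ge2$.

## 6. Conclusions

We have determined, up to factors depending only on $p$, the dimension-free deterministic complexity of matching the gradient norm of an arbitrary reference point. The exponent $2/(3p+1)$ of [1] persists without a minimizer or a lower bound on $f$. The only additional cost is an additive logarithm, which is unavoidable for $p\ge2$.

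The method assumes that $M_p$ is known and that tensor steps are exact, and we have not tested it numerically. The lower bounds cover deterministic methods. Extending the oracle inequality to non-Euclidean norms remains open.

## References

1. P. Dvurechensky, P. Ostroukhov, A. Gasnikov, C. A. Uribe, A. Ivanova. Near-optimal tensor methods for minimizing the gradient norm of convex functions and accelerated primal-dual tensor methods. arXiv:1912.03381.
2. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186, 2021.
3. R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.
4. D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS 2022; arXiv:2205.09647.
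5. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS 2022.
6. G. N. Grapiglia, Yu. Nesterov. Tensor methods for finding approximate stationary points of convex functions. arXiv:1907.07053.
7. Yu. Nesterov. How to make the gradients small. *Optima* 88, 2012.
8. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
9. Y. Ji, G. Lan. High-order accumulative regularization for gradient minimization in convex programming. arXiv:2511.03723.
10. N. Pelleriti, M. Shiran, D. Martínez-Rubio, M. Zimmer, S. Pokutta. Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization. arXiv:2609.01122.
11. K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618.
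12. A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.* 9, 1971.
13. J. Park, E. K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. ICML 2023.
14. H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.
15. D. Kim, J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.* 188, 2021.
16. Yu. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.* 36, 2021.
17. N. Agarwal, E. Hazan. Lower bounds for higher-order convex optimization. COLT 2018; arXiv:1710.10329.
18. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
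19. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
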